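# Minimax Regret for Adaptive Respondent-Driven Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Respondent-driven sampling (RDS) reaches a hidden population through chains of peer referrals, and reinforcement learning (RL) can tailor the referral coupons while the study runs. The existing regret bound for such designs, due to Weltz et al. (2025), applies only when a bounded amount of budget is left. We remove this restriction for branching process models with unit costs in which coupons affect who is recruited and how they respond. This class contains the model for which that bound was verified. After $k$ of $n$ participants, the estimated optimal strategy has regret $O\{(n-k)/\sqrt k\}$, uniformly in $n$. We then determine the regret of an entire study, including the cost of learning. It is governed by an exponent $\gamma<1$ that compares the persistence of a decision along referral chains with the growth of the sample. The minimax regret has order $n^{2/3}$ if $\gamma<2/3$ and $n^\gamma(\log n)^{2-2\gamma}$ if $\gamma>2/3$. A decaying exploration probability attains both rates, whereas a fixed one can incur linear regret.

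---

Many of the groups most affected by HIV and other infectious diseases appear on no list from which a sample could be drawn. Respondent-driven sampling (RDS; Heckathorn, 1997) reaches them by giving each participant a few coupons to pass to acquaintances, who receive coupons in turn. The terms of a coupon can influence who redeems it and, through that person, everyone further down the chain.

McFall et al. (2021) used a pilot study to tune the allocation of coupons. Weltz et al. (2025) introduced RL-RDS, which fits a branching process as participants arrive and assigns coupons by Thompson sampling, with probabilities clipped at a fixed level. Their main result (their Theorem 2.2) bounds the regret of the estimated optimal strategy by $O_p(\overline\kappa_J^{-1/2})$, where $\overline\kappa_J$ counts the participants in completed waves. It requires the unspent budget to stay bounded (their Assumption 6), and the constant in its proof grows quadratically with that budget. It therefore does not say how much a study loses overall.

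Related work leaves this question open. Pan et al. (2026) and Kong et al. (2026) plan voucher allocations under a given or previously fitted model, and do not account for the cost of learning during the study. Du and Chen (2022) bound the regret over many tree-structured episodes with at most one child per node on average, and show that it can otherwise be exponential in the depth. An RDS study is a single supercritical tree that is observed with delay and cannot be restarted.

We give matching upper and lower bounds for this problem. The rate $n^{2/3}$ is familiar from two-batch bandits (Perchet et al., 2016) and forced exploration (Langford and Zhang, 2007), where it is the price of restricting the algorithm. Here it applies to every strategy. The transition to a slower rate is a counterpart for regret of the threshold that Rohe (2019) found for the variance of RDS estimators, which goes back to Kesten and Stigum (1966).

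Our contributions are: (1) a finite-sample estimation bound in terms of the full sample size that allows vanishing clipping; (2) a regret bound for the estimated optimal strategy at any remaining budget; (3) a regret bound for the whole study; and (4) lower bounds that match it up to constants on both sides of a critical threshold.

Section 1 describes the model. Section 2 presents the design and the upper bounds, and Section 3 the lower bounds. Section 4 discusses limitations. Proofs are in the Supplemental Materials.

## 1 Setup and Notation

Participants are indexed in order of arrival. Participant $v$ has recruiter $R^v$, arrival time $T^v$, covariates $X^v\in\mathcal X$ and outcome $Y^v\in\mathcal Y\subseteq[0,1]$, and receives $L$ coupons of a type $A^v$ from a finite set $\mathcal A$. Each participant costs one unit, so a study with budget $n$ enrolls the first $n$ arrivals.

Fix $0<t_{\min}<t_{\max}$. There are $n_0$ seeds, with $R^v=0$, fixed covariates and outcomes, and fixed distinct arrival times in $[0,t_{\min})$. Each participant independently has a *family*: a number $M\in\{0,\dots,L\}$ of recruits, who arrive after i.i.d. delays with density $f_\eta$ on $[t_{\min},t_{\max}]$. The law of $M$ is also indexed by $\eta$, and its mean is $m_\eta$.

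The resulting Crump–Mode–Jagers process (Jagers, 1975), continued past the budget, is called the *genealogy*. Its total size is $N\le\infty$, and we set $T^v=\infty$ for $v>N$. Sums over participants include only those who exist. Let $\mathcal G_v=\sigma\{(R^u,T^u):u\le v\}$. We write $w\succ v$ if $w$ is a strict descendant of $v$, and $d(v,w)$ for the number of generations between them.

Given the genealogy and all earlier records, a recruit's $(X^v,Y^v)$ has density $p_\theta(\cdot\mid X^{R^v},A^{R^v})$ with respect to a product $\nu\otimes\nu_Y$ of probability measures. Let $P_\theta(dx'\mid x,a)$ be the covariate kernel and $r_\theta(x,a)$ the mean outcome. The unknown parameter is $\beta=(\theta,\eta)\in\mathcal B=\Theta\times\Xi$.

A strategy $\pi$ chooses $A^v$, possibly at random, from the history $H^v$ of everything observed when $v$ arrives. On $\{k\le N\}$, its value and regret from participant $k$ onward are
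$$V^k(H^k,\pi;\beta)=\mathbb E_{\beta,\pi}\Big(\sum_{v=k}^{n}Y^v\,\Big|\,H^k\Big),\qquad 
\mathrm{Reg}_{k,n}(\pi;\beta)=\sup_{\pi'}V^k(H^k,\pi';\beta)-V^k(H^k,\pi;\beta).$$
The regret is zero if $k>N$. The supremum is over all strategies, and $\mathrm{Reg}_{1,n}$ is the regret of the whole study.

Constants $c,C>0$ may change from line to line. They depend on the model but not on $n$, the participant, the strategy or $\beta\in\mathcal B$. We write $a\asymp b$ for $cb\le a\le Cb$.

## 2 Reinforcement Learning for RDS with Any Budget

For a continuous function $F$ on $\mathcal X\times\mathcal A$, let
$$(\mathcal T_\theta F)(x,a)=r_\theta(x,a)+\int\max_{a'}F(x',a')\,P_\theta(dx'\mid x,a).$$
Set $Q^\beta_v=0$ for $v\ge n$, and define by backward recursion the random functions
$$Q^\beta_v=\mathbb E_\eta\Big(\sum_{u\le n:\,R^u=v}\mathcal T_\theta Q^\beta_u\,\Big|\,\mathcal G_v\Big).\tag{1}$$
Let $\pi^\beta$ assign to participant $v$ a maximizer of $Q_v^\beta(X^v,\cdot)$. Lemma 7.1 shows that $\pi^\beta$ is optimal under $\beta$.

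A strategy has *clipping levels* $1\ge\epsilon_1\ge\epsilon_2\ge\dots>0$ if $\mathbb P(A^v=a\mid H^v)\ge\epsilon_v/|\mathcal A|$ for all $v$ and $a$. We use the square-root weights $W_v=\{|\mathcal A|\,\mathbb P(A^v\mid H^v)\}^{-1/2}$ of Zhang et al. (2021) and Weltz et al. (2025), but apply them to all arrivals:
$$\widehat\theta_v\in\arg\max_{\vartheta\in\Theta}\sum_{u=n_0+1}^vW_{R^u}\log p_\vartheta(X^u,Y^u\mid X^{R^u},A^{R^u}).$$

The sample grows by a factor of at most $L+1$ in time $t_{\min}$. Hence, for $n_0\le k\le N$,
$$\#\{u:T^u\le T^k+s\}\le k(L+1)^{\lceil s/t_{\min}\rceil}.\tag{2}$$
Put $J_v=\lfloor(v-1)(L+1)^{-\lceil t_{\max}/t_{\min}\rceil}\rfloor$. If $J_v\ge n_0$, the first $J_v$ families are complete at time $T^v$, and $\widehat\eta_v$ is their maximum likelihood estimator over $\Xi$. Otherwise $\widehat\eta_v\in\Xi$ is arbitrary. Let $\widehat\beta_v=(\widehat\theta_v,\widehat\eta_v)$.

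### 2.1 Finite-Sample Regret Bounds

Write $\operatorname{osc}F=\sup F-\inf F$. For a randomized decision rule $\sigma(a\mid x)$, let
$$(P^\sigma_\theta F)(x,a)=\int\sum_{a'}\sigma(a'\mid x')F(x',a')\,P_\theta(dx'\mid x,a).$$

**Assumption 1 (Regularity).** The sets $\Theta$ and $\Xi$ are compact convex Euclidean sets with nonempty interior, and $\mathcal X$ and $\mathcal Y$ are compact metric spaces. The functions $\log p_\theta$, $\log\mathbb P_\eta(M=j)$ for $0\le j\le L$, and $\log f_\eta$ on $[t_{\min},t_{\max}]$ are finite and smooth in the parameter near $\mathcal B$. They and their parameter derivatives are jointly continuous in all arguments. Finally, $m_\eta>1$ on $\Xi$.

**Assumption 2 (Identifiability).** The Kullback–Leibler divergence between the family laws under $\eta$ and $\eta'$ is at least $c\|\eta-\eta'\|^2$, and
$$\sum_a\int\mathrm{KL}\{p_\theta(\cdot\mid x,a),p_{\theta'}(\cdot\mid x,a)\}\,\nu(dx)\ge c\|\theta-\theta'\|^2.$$

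**Assumption 3 (Mixing rate).** There are $K\ge1$ and $\rho\in(0,1)$ such that $\operatorname{osc}(P_\theta^{\sigma_1}\cdots P_\theta^{\sigma_d}F)\le K\rho^d\operatorname{osc}F$ for all $\theta$, $d$, $F$ and rules $\sigma_1,\dots,\sigma_d$.

Assumption 3 only names a rate. Under Assumption 1 the densities are bounded below, so it always holds with $K=1$ and some $\rho<1$.

Let $\mu_\eta=m_\eta f_\eta$. Define the growth rate $\alpha_\eta>0$ and the *persistence exponent* $\gamma<1$ by
$$\int e^{-\alpha_\eta s}\mu_\eta(s)\,ds=1,\qquad\rho\int e^{-\gamma_\eta\alpha_\eta s}\mu_\eta(s)\,ds=1,\qquad\gamma=\gamma(\rho)=\max_{\eta\in\Xi}\gamma_\eta.\tag{3}$$
Participant $v$ has roughly $n/v$ enrolled descendants, but their coupon typically changes the expected total outcome by at most order $(n/v)^\gamma$.

**Theorem 2.1.** *Under Assumptions 1 and 2, any strategy with clipping levels $(\epsilon_v)$ satisfies*
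$$\mathbb E\big\{\|\widehat\beta_v-\beta\|^2\,\mathbb I(v\le N)\big\}\le\frac{C}{v\epsilon_v}\qquad(v\le n).$$

**Theorem 2.2.** *Under Assumptions 1 and 2, the following hold for all $1\le k<n$.*

*(a) If the coupons before participant $k$ are assigned with clipping levels $(\epsilon_v)$, then*
$$\mathbb E\,\mathrm{Reg}_{k,n}(\pi^{\widehat\beta_k};\beta)\le C\,\frac{n-k}{\sqrt{k\epsilon_k}}.$$

*(b) If $n-k\le ck$, then $\mathbb E\sup_\pi\mathrm{Reg}_{k,n}(\pi;\beta)\le Ce^{-ck}$.*

With fixed clipping, part (a) extends the bound of Weltz et al. to every remaining budget, at a loss of $O(k^{-1/2})$ per remaining participant.

Part (b) covers their regime, in which $n-k$ is bounded and $k\ge\overline\kappa_J$. By Markov's inequality and the Borel–Cantelli lemma, it improves their rate along the realized history to $O(e^{-c\overline\kappa_J})$ almost surely. It does so for every strategy, because the last few coupons are almost never redeemed in time. In this model, designs can be told apart only when the remaining budget is large.

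We now turn to the whole study. Set
$$\ell_v=\log(en/v),\qquad\epsilon_v=\min\{1,(\ell_v^2/v)^{1/3}\}.\tag{4}$$
The strategy $\widehat\pi$ gives participant $v$ a uniformly random coupon type with probability $\epsilon_v$, and otherwise a maximizer of $Q_v^{\widehat\beta_v}(X^v,\cdot)$. It does not use $K$, $\rho$ or $\gamma$.

**Theorem 2.3.** *Under Assumptions 1–3, for all $n\ge2$,*
$$\sup_{\beta\in\mathcal B}\mathrm{Reg}_{1,n}(\widehat\pi;\beta)\le C\begin{cases}n^{2/3},&\gamma<2/3,\\ n^{2/3}(\log n)^{5/3},&\gamma=2/3,\\ n^\gamma(\log n)^{2-2\gamma},&\gamma>2/3.\end{cases}$$

The same proof allows $\widehat\beta_v$ to be replaced, as in Thompson sampling, by a random point of $\mathcal B$ at expected distance $O\{(v\epsilon_v)^{-1/2}\}$ from it. Jensen's inequality in (3) shows that $\gamma<2/3$ whenever $m_\eta\rho^3<1$ on $\Xi$. In comparison, the variance threshold of Rohe (2019) is $m\rho^2=1$, with $\rho$ the second eigenvalue of the referral chain.

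### 2.2 A Branching Process Example

Weltz et al. verify their assumptions for one model. In it, $\mathcal A=\{-1,1\}$, $\mathbb P(M=j)\propto\lambda^j/j!$ and $f(s)\propto e^{-\zeta s}$. A recruit of someone with covariates $x$ and coupon type $a$ has
$$X\sim\mathrm{Normal}(\phi_a+G_ax,\Sigma_a),\qquad Y\sim\mathrm{Bernoulli}\{\psi(Z^\top\beta_y)\},\qquad Z=(1,X,X\,\mathbb I(a=-1)),\tag{5}$$
where $\psi(z)=1/(1+e^{-z})$. They require $\mathcal X$ to be compact, so we condition the normal law on a compact set $\mathcal X\subset\mathbb R^p$ with nonempty interior and take $\nu$ uniform on it.

Assumption 1 holds for compact convex parameter sets with nonempty interior on which $\Sigma_a\succ0$, $\lambda>0$ and $m_\eta>1$.

For Assumption 2, each component is a minimal exponential family with bounded sufficient statistic. Its divergence is therefore at least a constant times the squared distance between natural parameters. These are $\log\lambda$, $\zeta$, $\{\Sigma_a^{-1}(\phi_a+G_ax),\Sigma_a^{-1}\}$ and $Z^\top\beta_y$. Since $\mathcal X$ has nonempty interior, averaging over $x$, $a$ and $X$ gives a positive definite quadratic form in the differences of $(\Sigma_a^{-1}\phi_a,\Sigma_a^{-1}G_a,\Sigma_a^{-1})_a$ and $\beta_y$. The parameter $\theta$ is a Lipschitz function of these quantities.

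Thus Theorems 2.1–2.3 apply to (5), without the condition (C6) that Weltz et al. impose on $G_a$.

## 3 Lower Bounds for RL-RDS

Let $\mathfrak R_n=\inf_\pi\sup_{\beta\in\mathcal B}\mathrm{Reg}_{1,n}(\pi;\beta)$. Throughout this section, fix any model for the families that satisfies Assumptions 1 and 2. The lower bounds hold for all large $n$, even if $\eta$ is revealed to the strategy.

**Theorem 3.1.** *Let $\rho\in(0,1)$ and $\gamma=\gamma(\rho)$.*

*(a) There is a parameter set for model (5), with $p=1$, that satisfies Assumptions 1–3 with this $\rho$ and has $\mathfrak R_n\ge cn^{2/3}$. On this set, every strategy with a fixed clipping level $\epsilon$ has worst-case regret at least $c\epsilon n$.*

*(b) If $\gamma\ge2/3$, there is a model with four covariate values and two coupon types that satisfies Assumptions 1–3 with this $\rho$ and has $\mathfrak R_n\ge cn^\gamma(\log n)^{2-2\gamma}$.*

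Hence Theorem 2.3 cannot be improved beyond constants for any $\rho$ with $\gamma\ne2/3$.

Part (a) comes from the end of the study. A constant fraction of participants arrive when only their direct recruits can still be enrolled, and their coupons must be chosen before any of those recruits is seen. The best coupon for them may be one that is costly to try earlier. Part (b) comes from the beginning, where about $\log^2n$ highly influential decisions must be made before two rates of persistence can be distinguished.

The slower regime also occurs in (5). Let $P$ be the kernel $\mathrm{Normal}(\omega x,1)$ conditioned on $[-1,1]$, where $\omega>0$. Let $\operatorname{Dob}(P)=\sup_{x,x'}\mathrm{TV}\{P(\cdot\mid x),P(\cdot\mid x')\}$. By submultiplicativity,
$$\varrho=\lim_d\operatorname{Dob}(P^d)^{1/d}=\inf_d\operatorname{Dob}(P^d)^{1/d}<1.$$

**Theorem 3.2.** *As $\omega\to\infty$, $\gamma(\varrho)\to1$. Suppose that $\gamma(\varrho)>2/3$ and $\varepsilon>0$. If $\Theta$ is a small enough closed ball around $\phi_a=0$, $G_a=\omega$, $\Sigma_a=1$, $\beta_y=(0,1,0)$, then*
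$$cn^{\gamma(\varrho)}\le\mathfrak R_n\le Cn^{\gamma(\varrho)+\varepsilon}.$$

## 4 Discussion

We removed the bounded-budget condition from the regret theory of RL-RDS and found the minimax regret of a whole study. The main consequence for design is that the clipping level should decay as in (4).

Our results assume unit costs, a correctly specified model, and coupons that do not change how many people are recruited or when. The abstract conditions of Weltz et al. allow other costs and such effects, although their example has no such effects.

Some restriction is necessary for sublinear regret. Take one seed, $Y\equiv1$, and two coupon types, an unknown one of which cancels the family with probability $1/2$. Under one of the two labelings the seed receives that type with probability at least $1/2$. The regret is then at least $\{\mathbb E\min(n,N)-1\}/4$, with $N$ the size of the uncancelled genealogy, and this is linear in $n$.

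Rates for controlled family sizes that exclude extinction remain open, as does the effect of sampling without replacement from a finite network. At $\gamma=2/3$, our bounds differ by a factor of $\log n$.

---

# Supplemental Materials

We drop the subscripts $\theta$ and $\eta$ where they are clear. If $\gamma<1/2$, we increase $\rho$ until $\gamma=1/2$. This preserves Assumption 3 and changes none of the claimed rates, so we take $\gamma\in[1/2,1)$ in Sections 6–8. For every $\eta$ we have $\rho\int e^{-\gamma\alpha s}\mu(s)\,ds\le1$.

## 5 Proof of Theorem 2.1

As $\mathcal B$ is bounded, we may assume that $v$ is large. Condition on a genealogy with $v\le N$, and let $\mathcal F_u=\sigma(H^u,A^u)$. For $\vartheta\in\Theta$, put
$$l_u(\vartheta)=\log\frac{p_\vartheta}{p_\theta}(X^u,Y^u\mid X^{R^u},A^{R^u}),\qquad\mathrm{KL}_i(\vartheta)=\mathrm{KL}\{p_\theta(\cdot\mid X^i,A^i),p_\vartheta(\cdot\mid X^i,A^i)\}.$$
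Let $\mathcal R$ be the set of non-seeds who recruited one of the first $v$ participants. Then $|\mathcal R|\ge(v-n_0)/L-n_0\ge cv$. Define
$$S(\vartheta)=\sum_{u=n_0+1}^vW_{R^u}(l_u+\mathrm{KL}_{R^u})+\sum_{i\in\mathcal R}\{\mathbb E(W_i\mathrm{KL}_i\mid\mathcal F_{i-1})-W_i\mathrm{KL}_i\}.$$

Both sums, and their derivatives in $\vartheta$, are sums of martingale differences. Since $\mathbb EW_i^2=1$, each partial derivative of $S$ of fixed order has second moment at most $Cv$. On a convex body in $\mathbb R^q$, the squared supremum of a function is at most $C$ times the sum of the squared $L^2$ norms of its derivatives of orders $0,\dots,q$ (the Sobolev embedding; Adams and Fournier, 2003). Hence
$$\mathbb E\sup_\Theta\|\nabla S\|^2\le Cv.$$

For $i\in\mathcal R$, the conditional density of $X^i$ is bounded below. Also, the probability of each action times its weight is at least $\sqrt{\epsilon_v}/|\mathcal A|$. Assumption 2 therefore gives $\mathbb E(W_i\mathrm{KL}_i\mid\mathcal F_{i-1})\ge c\sqrt{\epsilon_v}\|\vartheta-\theta\|^2$. Because $\mathrm{KL}_i\ge0$,
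$$\sum_uW_{R^u}l_u(\vartheta)\le S(\vartheta)-cv\sqrt{\epsilon_v}\,\|\vartheta-\theta\|^2\qquad(\vartheta\in\Theta).$$
The left side is nonnegative at $\widehat\theta_v$, and $S(\theta)=0$. Thus $\|\widehat\theta_v-\theta\|\le C\sup\|\nabla S\|/(v\sqrt{\epsilon_v})$, which gives the bound for $\theta$.

For $\eta$ we do not condition. The identity of participant $i$ is determined by the families of participants $1,\dots,i-1$. So the families in arrival order, extended by independent copies past $N$, are i.i.d. The same argument, with $S$ the centered log-likelihood ratio of the first $J_v\ge cv$ families, bounds the mean squared error by $C/v$. ∎

## 6 Supporting Branching Process Theory

Let $(z,\xi)$ be either $(1,\alpha)$ or $(\rho,\gamma\alpha)$. Give weight $z^d$ to the descendants of an individual in generation $d$. Their weighted arrival intensity is $g_z=\sum_{d\ge1}z^d\mu^{*d}$. Let $Z_z(s)$ be one plus the total weight that arrives within time $s\ge0$, and put $Z_z(s)=0$ for $s<0$.

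**Lemma 6.1.** *For $s\ge0$, $g_z(s)\le Ce^{\xi s}$ and $\mathbb EZ_z(s)^2\le Ce^{2\xi s}$. There is a constant $s_0$ such that, if $z\int e^{-\xi u}\mu(u)\,du=1$, then $g_z(s)\ge ce^{\xi s}$ for $s\ge s_0$.*

*Proof.* The function $g_z$ is bounded on $[0,t_{\max}]$, where only finitely many terms are nonzero. Each $\mu^{*d}$ is bounded below on compact subsets of $(dt_{\min},dt_{\max})$, and these intervals cover a half-line $[s_0,\infty)$. So $g_z\ge c$ on $[s_0,s_0+t_{\max}]$.

For $s>t_{\max}$ we have $g_z=z\,g_z*\mu$. Hence $e^{-\xi s}g_z(s)$ is an integral of its own values on $[s-t_{\max},s-t_{\min}]$ against a measure of mass $z\int e^{-\xi u}\mu\le1$. Induction in steps of $t_{\min}$ gives both bounds on $g_z$. Integrating gives $\mathbb EZ_z(s)\le Ce^{\xi s}$.

Finally, $Z_z(s)=1+z\sum_{l\le M}Z^{(l)}_z(s-U_l)$, with delays $U_l$ and independent copies $Z_z^{(l)}$. Squaring yields
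$$\mathbb EZ_z(s)^2\le Ce^{2\xi s}+z^2\int\mathbb EZ_z(s-u)^2\mu(u)\,du.$$
Since $z^2\int e^{-2\xi u}\mu\le e^{-\xi t_{\min}}<1$, the second moment bound follows. ∎

Fix $h=\min(t_{\min},t_{\max}-t_{\min})/4$. For a constant $c_1>0$, define two subsets of $\{v\le N\}$.

- On $\Omega_v^+$, each open interval of length $h$ in $[T^v-3t_{\max},T^v+3t_{\max}]$ contains at least $c_1v$ arrivals of people with $M=0$.
- On $\Omega_v$, each open interval of length $h$ in $[T^v-t_{\max},T^v]$ contains at least $c_1v$ arrivals of people who have no recruit by time $T^v$.

Then $\Omega_v^+\subseteq\Omega_v\in\mathcal G_v$, and neither event depends on $\beta$.

**Lemma 6.2.** *For a suitable $c_1$, $\mathbb P(\{v\le N\}\setminus\Omega_v^+)\le Ce^{-cv}$.*

*Proof.* We may assume that $v$ is large. Let $s_1=s_0+t_{\max}$ and $k=\lfloor c_0v\rfloor$, with $c_0$ so small that (2) forces $T^v>T^k+s_1+3t_{\max}$.

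On $\{k\le N\}$, reveal the first $k$ families. They leave $n_0+\sum_{i\le k}M_i-k$ recruits still to arrive. By Hoeffding's inequality, this number is at least $(m-1)k/2$ except with probability $e^{-ck}$. These recruits arrive within $t_{\max}$ of $T^k$ and start independent genealogies.

Consider the cells $T^k+(s,s+h/2)$ for $s=s_1,s_1+h/2,\dots$. By Lemma 6.1, the expected number of childless descendants of these recruits in such a cell is at least $c've^{\alpha s}$, for a constant $c'>0$. Choose a grid point $s_2$ with $c'e^{\alpha s_2}\ge2$ for all $\eta$.

There are boundedly many cells with $s\le s_2+3t_{\max}+h$, and each recruit contributes a bounded number to each of them. By Hoeffding's inequality, all these counts are at least half their means, except with probability $Ce^{-cv}$. In that case $T^v\le T^k+s_2+h/2$, so every interval in the definition of $\Omega_v^+$ contains one of these cells. Take $c_1=c'/2$. ∎

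We next describe the future given $\mathcal G_v$. This field specifies the family of each $i\le v$ up to age $a_i=T^v-T^i$, and the likelihood factorizes over families. The unobserved parts are therefore conditionally independent.

Suppose that $i$ has $j_i$ recruits so far. Let $z_i=\int_{a_i}^\infty f$, and let $\varphi$ be the generating function of $M$. The probability of $l$ further recruits is proportional to $\mathbb P(M=j_i+l)(j_i+l)!\,z_i^l/l!$, and their delays follow $f$ conditioned to exceed $a_i$. So they arrive at time $T^v+s$ with intensity
$$\chi_if(a_i+s),\qquad\chi_i=\varphi^{(j_i+1)}(z_i)/\varphi^{(j_i)}(z_i).$$
If $j_i=L$ then $\chi_i=0$. Otherwise $\chi_i\asymp1$, and $\log\chi_i$ is uniformly Lipschitz in $\eta$. We use this version of the conditional law for every $\eta$.

Let $D(s)$ count the descendants of $v$ who arrive in $(T^v,T^v+s]$, and let $O(s)$ count all other arrivals in that interval. Given $\mathcal G_v$, the process $O$ is independent of the descendants of $v$. It is a sum of fewer than $v$ independent nonnegative terms, one for each $i<v$. Each term has second moment at most $Ce^{2\alpha s}$ by Lemma 6.1. The conditional mean is
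$$\overline O(s)=\int_0^s\Lambda,\qquad\Lambda=b+b*g_1,\qquad b(s)=\sum_{i<v}\chi_if(a_i+s)\,\mathbb I(s\ge0).$$
For $v<n$, on $\Omega_v$, we forecast the remaining duration of the study by the solution $\tau$ of $\overline O(\tau)=n-v$.

**Lemma 6.3.** *On $\Omega_v$, $\Lambda(s)\asymp ve^{\alpha s}$ for $s\ge0$, and $e^{\alpha\tau}\asymp n/v$. If $\tau'$ is the forecast under $\eta'$ and $\ell_v\|\eta-\eta'\|\le1$, then $|\tau-\tau'|\le C\ell_v\|\eta-\eta'\|$.*

*Proof.* The upper bound on $\Lambda$ holds because $b\le Cv$ and $b$ vanishes beyond $t_{\max}$. For the lower bound there are three ranges.

- If $s\le t_{\max}-h$, the ages $a\ge0$ with $a+s\in[t_{\min},t_{\max}]$ include an interval of length $h$. So $b(s)\ge cv$ on $\Omega_v$.
- If $t_{\max}-h<s\le t_{\max}$, then $\Lambda(s)\ge\int_0^hb(u)\mu(s-u)\,du\ge cv$.
- If $s>t_{\max}$, then $\Lambda=\Lambda*\mu$, and the bound propagates as in Lemma 6.1.

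Integrating gives $n-v\asymp v(e^{\alpha\tau}-1)$. Thus $e^{\alpha\tau}\asymp n/v$ and $\tau\le C\ell_v$.

Let $\delta=\|\eta-\eta'\|$, and mark quantities under $\eta'$ with a prime. The functions $b$ and $\mu$ change by factors of at most $e^{C\delta}$, and $\Lambda(s)$ involves at most $s/t_{\min}$ convolutions. Hence $|\log\{\Lambda'(s)/\Lambda(s)\}|\le C\delta(1+s)$, and
$$\Big|\int_\tau^{\tau'}\Lambda'\Big|=|\overline O(\tau)-\overline O{}'(\tau)|\le C\delta\ell_vn.$$
The implicit function theorem gives $|\alpha-\alpha'|\le C\delta$. So $e^{\alpha'\tau}\asymp e^{\alpha'\tau'}\asymp n/v$, and $\Lambda'\ge cn$ between $\tau$ and $\tau'$. ∎

**Lemma 6.4.** *Let $v<n$ and $t=T^v+\tau$. On $\Omega_v$, $\mathbb P(T^n>t+1\mid\mathcal G_v)\le e^{-cv}$, and*
$$\mathbb E\Big\{\sum_{w\succ v}\rho^{d(v,w)}\mathbb I(T^w\le t,\,w>n)\Bigm|\mathcal G_v\Big\}\le C(n/v)^\gamma v^{-1/2},\tag{6}$$
$$\mathbb E\Big\{\sum_{w\succ v}\rho^{d(v,w)}\mathbb I(T^w>t,\,w\le n)\Bigm|\mathcal G_v\Big\}\le C(n/v)^\gamma v^{-1/2}+(n-v)e^{-cv}.\tag{7}$$

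*Proof.* All probabilities are conditional on $\mathcal G_v$. A descendant who arrives at $T^v+s$ has index $v+O(s)+D(s)$. Also, $g_\rho(s)\le C(n/v)^\gamma$ for $s\le\tau+1$.

For (6), descendants with $\tau-v^{-1/2}<s\le\tau$ contribute at most $C(n/v)^\gamma v^{-1/2}$. For smaller $s$, put $y(s)=\overline O(\tau)-\overline O(s)$. By Lemma 6.3,
$$y(s)\ge cve^{\alpha s}(\tau-s)\qquad\text{and}\qquad y(s)\ge cv^{1/2}e^{\alpha\tau}.$$
An index above $n$ therefore requires either $O(s)-\overline O(s)>y(s)/2$ or $D(\tau)\ge cv^{1/2}e^{\alpha\tau}$.

The first event is independent of the descendants of $v$. By Chebyshev's inequality its probability is at most $C/\{v(\tau-s)^2\}$. Integrating this against $g_\rho$ over $\tau-s\ge v^{-1/2}$ gives the required bound.

The second event has probability at most $C/v$ by Lemma 6.1. By the Cauchy–Schwarz inequality it contributes at most $C\{\mathbb EZ_\rho(\tau)^2/v\}^{1/2}\le C(n/v)^\gamma v^{-1/2}$. This proves (6).

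For (7) we use the inequality of Maurer (2003): for independent $\xi_i\ge0$,
$$\mathbb P\Big(\sum\xi_i\le\sum\mathbb E\xi_i-y\Big)\le\exp\Big\{-y^2\Big/\Big(2\sum\mathbb E\xi_i^2\Big)\Big\}.$$
It gives $\mathbb P\{O(s)\le n-v\}\le e^{-cv(s-\tau)^2}$ for $\tau<s\le\tau+1$. Integrating against $g_\rho$ yields the first term of (7). Taking $s=\tau+1$ bounds $\mathbb P(T^n>t+1)$. Descendants who arrive after $t+1$ are enrolled only on this event, and at most $n-v$ of them are enrolled. ∎

## 7 Proof of Theorem 2.2

### 7.1 Regret Decomposition

Let $\Delta_v(x,a)=\max_{a'}Q^\beta_v(x,a')-Q^\beta_v(x,a)$, and let
$$n_d(v)=\mathbb E\big[\#\{w\le n:w\succ v,\ d(v,w)=d\}\mid\mathcal G_v\big].$$
Backward induction in (1) gives
$$0\le Q_v^\beta-n_1(v)r\le\sum_{d\ge2}n_d(v),\qquad0\le\Delta_v\le n-v.\tag{8}$$
The next lemma is a performance-difference identity; see Du and Chen (2022) for related identities in episodic branching problems.

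**Lemma 7.1.** *The strategy $\pi^\beta$ is optimal, and*
$$\mathrm{Reg}_{k,n}(\pi;\beta)=\mathbb E_{\beta,\pi}\Big\{\sum_{v=k}^{n-1}\Delta_v(X^v,A^v)\Bigm|H^k\Big\}.$$

*Proof.* Let $\Phi_u=Y^u+\max_aQ^\beta_u(X^u,a)$. Given the genealogy and the earlier records, a recruit's $\Phi_u$ has mean $(\mathcal TQ^\beta_u)(X^{R^u},A^{R^u})$. Given $\mathcal G_v$, the pair $(H^v,A^v)$ is independent of the genealogy. Hence, by (1),
$$\mathbb E\Big(\sum_{u\le n:R^u=v}\Phi_u\Bigm|H^v,A^v\Big)=Q_v^\beta(X^v,A^v)=\Phi_v-Y^v-\Delta_v(X^v,A^v).$$
Sum over $k\le v\le n$ and cancel the common terms:
$$V^k(H^k,\pi;\beta)=\mathbb E\Big(\sum_{k\le u\le n:\,R^u<k}\Phi_u\Bigm|H^k\Big)-\mathbb E\Big\{\sum_{v=k}^n\Delta_v(X^v,A^v)\Bigm|H^k\Big\}.$$
The first term does not depend on decisions from $k$ onward. The second expectation is nonnegative and vanishes under $\pi^\beta$. ∎

### 7.2 Stability of the Optimal Strategy

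**Lemma 7.2.** *For $v<n$, on $\Omega_v$, all $\beta,\beta'\in\mathcal B$ satisfy*
$$\operatorname{osc}Q_v^\beta\le C(n/v)^\gamma+C(n-v)e^{-cv},\tag{9}$$
$$\operatorname{osc}(Q^\beta_v-Q^{\beta'}_v)\le C(n/v)^\gamma\{\ell_v\|\beta-\beta'\|+v^{-1/2}\}+C(n-v)e^{-cv}.\tag{10}$$

*Proof.* **A contracting seminorm.** Following the construction of Rota and Strang (1960), define
$$|F|_\theta=\sup_{d\ge0}\ \sup_{\sigma_1,\dots,\sigma_d}\rho^{-d}\operatorname{osc}(P_\theta^{\sigma_1}\cdots P_\theta^{\sigma_d}F).$$
Then $\operatorname{osc}F\le|F|_\theta\le K\operatorname{osc}F$ and $|P_\theta^\sigma F|_\theta\le\rho|F|_\theta$.

At each $x$, the difference $\max_aF-\max_aF'$ lies between $\min_a(F-F')$ and $\max_a(F-F')$, so it is a mixture of these two values. Thus $\mathcal TF-\mathcal TF'=P_\theta^\sigma(F-F')$ for some rule $\sigma$, and
$$|\mathcal TF-\mathcal TF'|_\theta\le\rho|F-F'|_\theta,\qquad|\mathcal T0|_\theta=|r|_\theta\le K.\tag{11}$$

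**Replacing the budget by a deadline.** Let $\mathcal S$ and $\mathcal S'$ each be one of the sets $\{w\le n\}$, $\emptyset$, or $\{w:T^w\le t\}$ with $t$ measurable with respect to $\mathcal G_v$. For $u\ge v$, define $Q_u^{\mathcal S}$ by recursion (1), summing over recruits in $\mathcal S$. Note that $Q_w^{\mathcal S}=0$ if $w\notin\mathcal S$. By (11),
$$|Q_u^{\mathcal S}-Q_u^{\mathcal S'}|_\theta\le\mathbb E\Big[\sum_{w:R^w=u}\big\{K\,\mathbb I(w\in\mathcal S\triangle\mathcal S')+\rho|Q_w^{\mathcal S}-Q_w^{\mathcal S'}|_\theta\big\}\Bigm|\mathcal G_u\Big].$$
Given $\mathcal G_v$, both sets have bounded depth, so iteration gives
$$|Q_v^{\mathcal S}-Q_v^{\mathcal S'}|_\theta\le C\,\mathbb E\Big\{\sum_{w\succ v}\rho^{d(v,w)}\mathbb I(w\in\mathcal S\triangle\mathcal S')\Bigm|\mathcal G_v\Big\}.\tag{12}$$
This inequality does not require $\Omega_v$.

The descendants of $u$ are independent of $\mathcal G_u$. So for a deadline $t$ we have $Q_u^{\mathcal S}=q_{t-T^u}$, where $q_s=0$ for $s\le0$ and
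$$q_s=\int_0^s(\mathcal Tq_{s-u})\,\mu(u)\,du\qquad(s>0).$$
By (12) and Lemmas 6.1 and 6.4,
$$\operatorname{osc}q_s\le Ce^{\gamma\alpha s},\qquad\operatorname{osc}(q_s-q_{s'})\le Ce^{\gamma\alpha\max(s,s')}|s-s'|,\tag{13}$$
$$\operatorname{osc}(Q_v^\beta-q_\tau)\le C(n/v)^\gamma v^{-1/2}+C(n-v)e^{-cv}.\tag{14}$$
Together with Lemma 6.3, these prove (9).

**Changing the parameter.** Put $\delta=\|\beta-\beta'\|$. If $\delta\ell_v>1$, then (10) follows from (9). Otherwise $e^{\alpha's}\asymp e^{\alpha s}$ for $0\le s\le\max(\tau,\tau')$, where primes refer to $\beta'$. Write
$$q_s-q_s'=\int_0^s\Big\{(\mathcal Tq_{s-u}-\mathcal Tq'_{s-u})\mu(u)+(\mathcal Tq'_{s-u}-\mathcal T'q'_{s-u})\mu(u)+(\mathcal T'q'_{s-u})(\mu-\mu')(u)\Big\}du.$$
Assumption 1 gives $\operatorname{osc}(\mathcal TF-\mathcal T'F)\le C\delta(1+\operatorname{osc}F)$ and $\int|\mu-\mu'|\le C\delta$. Also, $\operatorname{osc}\mathcal T'F\le1+\operatorname{osc}F$.

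Set $E(s)=e^{-\gamma\alpha s}|q_s-q_s'|_\theta$. By (11), (13) and $\rho\int e^{-\gamma\alpha u}\mu\le1$,
$$E(s)\le\sup_{u\le s-t_{\min}}E(u)+C\delta\qquad(s\le\tau).$$
Hence $E(\tau)\le C\delta(1+\tau)$, which gives $\operatorname{osc}(q_\tau-q'_\tau)\le C(n/v)^\gamma\ell_v\delta$. By (13) and Lemma 6.3, $\operatorname{osc}(q'_\tau-q'_{\tau'})$ has the same bound. Applying (14) under both parameters proves (10). ∎

### 7.3 Completion of the Proof

Assumption 3 holds for some $\rho<1$, so the preceding lemmas apply. If $a$ maximizes $Q_v^{\beta'}(x,\cdot)$, then
$$\Delta_v(x,a)\le\operatorname{osc}(Q_v^\beta-Q_v^{\beta'}).\tag{15}$$
Inequality (10) holds for all $\beta'$ simultaneously, so we may take $\beta'=\widehat\beta_k$. Off $\Omega_v$ we use (8) and Lemma 6.2. Lemma 7.1 and Theorem 2.1 then give
$$\mathbb E\,\mathrm{Reg}_{k,n}(\pi^{\widehat\beta_k};\beta)\le\frac C{\sqrt{k\epsilon_k}}\sum_{v=k}^{n-1}(n/v)^\gamma\ell_v+C(n-k)e^{-ck}.$$
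The summand decreases in $v$. Its average over $k\le v<n$ is thus at most its average over $1\le v<n$, which is bounded because $\gamma<1$. This proves (a).

For (b), decisions from $k$ onward affect nobody who arrives before $T^k+t_{\min}$. So every strategy has regret at most $(n-k)\,\mathbb P(T^n\ge T^k+t_{\min}\mid\mathcal G_k)$. If $n-k\le c_1k$, then $T^n<T^k+h$ on $\Omega_k^+$. Apply Lemma 6.2. ∎

## 8 Proof of Theorem 2.3

We may assume that $n$ is large. Split the sum in Lemma 7.1 at $k=\lceil\log^2(en)\rceil$.

**Participants $v\le k$.** By (12) with $\mathcal S'=\emptyset$, their contribution is at most
$$C\,\mathbb E\sum_{w\le n}\ \sum_{v\le k:\,w\succ v}\rho^{d(v,w)}.$$
Each inner sum is at most $1/(1-\rho)$, so the terms with $w\le k$ contribute at most $Ck$.

By Lemmas 6.2–6.4, there is a deterministic $s_*$ with $e^{\alpha s_*}\le Cn/k$ such that $\{k\le N,\ T^n>T^k+s_*\}$ has probability at most $Ce^{-ck}$. This event contributes at most $Cne^{-ck}\le C$.

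Each $w>k$ equals or descends from a unique $u$ with $R^u\le k<u$, and its inner sum is at most $C\rho^{d(u,w)}$. There are at most $Lk$ such $u$. Given the first $k$ families, they start independent genealogies after time $T^k$. The remaining contribution is therefore at most
$$Ck\,\mathbb EZ_\rho(s_*)\le Ck(n/k)^\gamma\le Cn^\gamma(\log n)^{2-2\gamma}.$$
This is within the claimed bound in all three cases.

**Participants $v>k$.** Here $\epsilon_v=(\ell_v^2/v)^{1/3}$, so $\ell_v(v\epsilon_v)^{-1/2}=\epsilon_v\ge v^{-1/2}$. On $\Omega_v$, use (9) when the coupon is random, and use (10), (15) and Theorem 2.1 when it is not. Off $\Omega_v$, use (8) and Lemma 6.2. This gives
$$\mathbb E\Delta_v(X^v,A^v)\le C(n/v)^\gamma\epsilon_v+Cne^{-cv}.$$
The exponential terms sum to $O(1)$. The others sum to at most $Cn^\gamma\sum_{k<v<n}v^{-\gamma-1/3}\ell_v^{2/3}$.

- If $\gamma<2/3$, this is at most $Cn^{2/3}\int_0^1z^{-\gamma-1/3}\log^{2/3}(e/z)\,dz\le Cn^{2/3}$.
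- If $\gamma=2/3$, it is at most $Cn^{2/3}(\log n)^{5/3}$.
- If $\gamma>2/3$, it is at most $Cn^\gamma(\log n)^{2/3}k^{2/3-\gamma}\le Cn^\gamma(\log n)^{2-2\gamma}$. ∎

## 9 Proof of Theorem 3.1

Both parts use the two-point method with Pinsker's inequality (Tsybakov, 2009), conditionally on the genealogy. The functions $\Delta_v$ are then deterministic and nonnegative. Recall that $\mathbb P(N=\infty)>0$ because $m>1$.

### 9.1 Part (a)

**The model.** Take $\mathcal X=[-1,1]$, $\phi_a=2a\omega$, $G_a=a\omega$, $\Sigma_a=1$ and $\beta_y=(0,1,-2-z)$. Let $\Theta$ be a small closed ball around the point with $z=0$. If $\omega>0$ and the ball are small, any two covariate laws $P_\theta(\cdot\mid x,a)$ are within total variation distance $\rho$. So Assumption 3 holds with $K=1$.

Put $\delta=n^{-1/3}$, and let $\theta_0$ and $\theta_1$ correspond to $z=-\delta$ and $z=\delta$. They differ only in the outcome law after coupon $-1$. Write $P_\pm$ for their common covariate kernels, and $\Delta^0,\Delta^1$ for their gaps.

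Let $X\sim P_+(\cdot\mid x)$, so that $-X\sim P_-(\cdot\mid x)$. Then
$$r(x,1)=r_0(x):=\mathbb E\psi(X),\qquad r(x,-1)=\mathbb E\psi\{(1+z)X\}.$$
The derivative of the latter in $z$ is $\mathbb E[X\psi'\{(1+z)X\}]$. This is at least $c$, because $\psi'$ is even and positive and the density of $X$ at $y>0$ is at least $e^{2\omega y}$ times its density at $-y$. So $r(x,1)-r(x,-1)$ is at least $c\delta$ under $\theta_0$ and at most $-c\delta$ under $\theta_1$.

The conditioned normal family is strictly stochastically increasing in its location. Hence $P_+$ preserves increasing functions, $P_+F\ge P_-F$ for increasing $F$, and $(P_+-P_-)r_0\ge c$. Under $\theta_0$, backward induction in (1) shows that coupon $1$ is always optimal, with
$$Q_v(\cdot,1)=\sum_{d\ge1}n_d(v)P_+^{d-1}r_0,\qquad Q_v(\cdot,-1)=n_1(v)r(\cdot,-1)+\sum_{d\ge2}n_d(v)P_-P_+^{d-2}r_0.$$
Using this under $\theta_0$ and (8) under $\theta_1$, we obtain for all $x$
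$$\Delta^0_v(x,-1)\ge c\delta\,n_1(v)+c\,n_2(v),\qquad\Delta_v^1(x,1)\ge c\delta\,n_1(v)-\sum_{d\ge2}n_d(v).\tag{16}$$

**Fixed clipping.** Let $k=\lfloor n/(L+1)^4\rfloor$. By (2), everyone who arrives within $3t_{\min}$ of a participant $i\le k$ is enrolled. So
$$n_2(i)\ge\int_0^{3t_{\min}}\mu^{*2}\ge c\qquad(i\le k).\tag{17}$$
A fixed clipping level assigns coupon $-1$ with probability at least $\epsilon/2$. By (16) and Lemma 7.1, its regret under $\theta_0$ is at least $c\epsilon k\,\mathbb P(N=\infty)\ge c\epsilon n$.

**A typical genealogy.** On $\Omega_k$, let $\tau$ be the forecast made at $k$ and let $t=T^k+\tau$. By (2) and Lemma 6.3, $3t_{\min}<\tau\le C$ and $|\overline O(\tau\pm h)-(n-k)|\ge cn$. On this bounded time range, $D$ and the summands of $O$ are bounded. By Hoeffding's inequality, the event
$$B=\Omega_k\cap\{T^n\notin(t-h,t+h]\}$$
has probability at most $Ce^{-cn}$.

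Let $\mathcal D$ be the event that $\Omega_k$, $\Omega_n^+$ and $B^c$ occur and that $\mathbb P(B\mid\mathcal G_v)\le n^{-2}$ for all $v\le n$. By Lemma 6.2, Markov's inequality and a union bound, $\mathbb P(\mathcal D)\ge\mathbb P(N=\infty)-o(1)\ge c$.

Fix a genealogy in $\mathcal D$, and let
$$\mathcal W=\{v:t-2t_{\min}+h<T^v<t-2t_{\min}+2h\},\qquad v^*=\max\mathcal W.$$
Then $|\mathcal W|\ge c_1n$, and $k<v<n$ for $v\in\mathcal W$. For such $v$, every continuation of the first $v$ arrivals outside $B$ has $t_{\min}+h<T^n-T^v<2t_{\min}$. Hence
$$n_1(v)\ge\int_0^{t_{\min}+h}\mu-Ln^{-2}\ge c,\qquad\sum_{d\ge2}n_d(v)\le1/n.$$
By (16), both $\Delta_v^0(\cdot,-1)$ and $\Delta_v^1(\cdot,1)$ are at least $c\delta$ on $\mathcal W$.

Now let $i$ be the recruiter of some $u\le v^*$, so that $T^i<t-3t_{\min}+2h$. If $i>k$, every continuation outside $B$ has $T^n-T^i>2t_{\min}+h$. Then $n_2(i)\ge\int_0^{2t_{\min}+h}\mu^{*2}-L^2n^{-2}\ge c$. If $i\le k$, use (17). In both cases $\Delta_i^0(\cdot,-1)\ge c$.

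**Testing.** Given this genealogy, let $\mathbb P_j$ be the law of $(H^{v^*},A^{v^*})$ under $\theta_j$. Let $\mathsf R_j$ be the conditional expectation of $\sum_v\Delta_v^j(X^v,A^v)$ under $\theta_j$. Each recruiter has at most $L$ recruits, so the chain rule and the previous paragraph give
$$\mathrm{KL}(\mathbb P_0,\mathbb P_1)\le C\delta^2\,\mathbb E_0\#\{n_0<u\le v^*:A^{R^u}=-1\}\le C\delta^2\mathsf R_0.$$
On the other hand,
$$\mathsf R_0+\mathsf R_1\ge c\delta\sum_{v\in\mathcal W}\{\mathbb P_0(A^v=-1)+\mathbb P_1(A^v=1)\}\ge c\delta n\{1-\mathrm{TV}(\mathbb P_0,\mathbb P_1)\}.$$
If the total variation distance exceeds $1/2$, then $\mathsf R_0\ge c\delta^{-2}$. Otherwise $\mathsf R_0+\mathsf R_1\ge c\delta n$. Both bounds are $cn^{2/3}$. Integrate over $\mathcal D$ and apply Lemma 7.1. ∎

### 9.2 Part (b)

Choose $\eta$ attaining the maximum in (3). Descendants of $v$ who arrive in $T^v+(\tau-1,\tau]$ are at least $(\tau-1)/t_{\max}$ generations below $v$. If $v$ and $n/v$ exceed a large constant, then Lemma 6.1, Lemma 6.3 and (6) give, on $\Omega_v$,
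$$\sum_{d\ge(\tau-1)/t_{\max}}\rho^dn_d(v)\ge\int_{\tau-1}^\tau g_\rho-C(n/v)^\gamma v^{-1/2}\ge c(n/v)^\gamma.\tag{18}$$

**The model.** Let $\mathcal X=\{0,1,2,3\}$, $\mathcal A=\{1,2\}$, $\Theta=[\rho/2,\rho]^2$ and $p_0=(1-\rho)/5$. Set
$$P_\theta(0\mid x,a)=p_0,\qquad P_\theta(j\mid x,a)=p_0+\theta_j\mathbb I(x=j)+p_0\mathbb I(x=0,a=j)\quad(j=1,2).$$
State $3$ receives the remaining mass, which is at least $p_0$. The outcome is Bernoulli with mean $3/4$ if the recruit is in state $1$ or $2$, and $1/4$ otherwise. Assumption 1 is clear, and Assumption 2 follows from Pinsker's inequality at $x=1,2$.

Along a chain with rules $\sigma_d$, we have $\mathbb P(X_d=0)=p_0$ for $d\ge1$, and
$$\mathbb P(X_{d+1}=j)=p_0+\theta_j\mathbb P(X_d=j)+p_0^2\,\sigma_d(j\mid0)\qquad(j=1,2).$$
So the laws of $X_d$ from two starting points are within total variation distance $2\rho^{d-1}$. Assumption 3 holds with $K=2/\rho$.

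Since $P_\theta(0\mid x,a)$ is constant, backward induction in (1) shows that, up to a term not depending on $(x,a)$,
$$Q_v(x,a)=\sum_{j=1}^2\Gamma_j(v)\{\theta_j\mathbb I(x=j)+p_0\mathbb I(x=0,a=j)\},$$
where
$$\Gamma_j(v)=\mathbb E\Big[\sum_{u\le n:R^u=v}\{\tfrac12+\theta_j\Gamma_j(u)\}\Bigm|\mathcal G_v\Big]=\frac12\sum_{d\ge1}\theta_j^{d-1}n_d(v).$$

**Testing.** Let $\delta=1/\log n$, and compare $\theta^{(1)}=(\rho,\rho(1-\delta))$ with $\theta^{(2)}=(\rho(1-\delta),\rho)$. In state $0$, coupon $j$ is optimal under $\theta^{(j)}$, and the other coupon has gap
$$\frac{p_0}2\sum_{d\ge1}\rho^{d-1}\{1-(1-\delta)^{d-1}\}\,n_d(v).$$

Let $k=\lfloor c_2\log^2n\rfloor$ for a small constant $c_2$. The event $\bigcap_{k/2<v\le k}\Omega_v$ has probability at least $c$; fix a genealogy in it. For these $v$ we have $\tau\ge c\log n$, so $1-(1-\delta)^{d-1}\ge c$ for every $d$ in (18). The gap is therefore at least $c(n/k)^\gamma$.

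The two conditional laws $\mathbb P_1,\mathbb P_2$ of $(H^k,A^k)$ have divergence at most $Ck\delta^2\le Cc_2$. For small $c_2$, their total variation distance is at most $p_0/2$. Hence, for each of these $v$,
$$\mathbb P_1(X^v=0,A^v=2)+\mathbb P_2(X^v=0,A^v=1)\ge p_0/2.$$
By Lemma 7.1, the two regrets sum to at least $ck(n/k)^\gamma\ge cn^\gamma(\log n)^{2-2\gamma}$. ∎

## 10 Proof of Theorem 3.2

**The limit.** The kernel $P$ preserves the cone of odd functions that are nonnegative on $[0,1]$. Let $F=\mathbb I_{[1/2,1]}-\mathbb I_{[-1,-1/2]}$ and fix $z\in(0,1)$. For large $\omega$, $PF-zF$ lies in this cone, since $P(\cdot\mid x)$ concentrates near $1$ uniformly over $x\ge1/2$. Then $\operatorname{Dob}(P^d)\ge P^dF(1)\ge z^d$. So $\varrho\to1$, and $\gamma(\varrho)\to1$ by (3).

**Upper bound.** Choose $\rho\in(\varrho,1)$ with $\gamma(\rho)<\gamma(\varrho)+\varepsilon$, and $d_0$ with $\operatorname{Dob}(P^{d_0})<\rho^{d_0}$. On a small ball $\Theta$, each $P_\theta(\cdot\mid x,a)$ is uniformly close to $P(\cdot\mid x)$ in total variation. So every product of $d_0$ operators $P_\theta^\sigma$ contracts oscillations by a factor $\rho^{d_0}$. Assumption 3 holds with $K=\rho^{-d_0}$, and Theorem 2.3 applies.

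**Lower bound.** Fix a small $\delta>0$. Form two hypotheses in $\Theta$ by changing one of $\phi_1,\phi_{-1}$ from $0$ to $-\delta$, and let $\widetilde P$ be the changed kernel. By the monotonicity argument of Section 9.1, the unchanged coupon is always optimal. The other has gap
$$\sum_{d\ge1}n_d(v)\,(P-\widetilde P)P^{d-1}\psi.$$

Let $X,X'$ be independent conditioned normals with location $z$. For increasing $F$,
$$\frac{d}{dz}\mathbb EF(X)=\tfrac12\,\mathbb E\big[\{F(X)-F(X')\}(X-X')\big].$$
The integrand is nonnegative and the density ratios are bounded, so these derivatives are comparable as $z$ ranges over a bounded set. Hence $(P-\widetilde P)F\ge c\operatorname{osc}(PF)$, with $c$ independent of $F$.

Couple chains started at $x\le x'$ so that $X_d\le X_d'$. The kernel $P(\cdot\mid x)$ is Lipschitz in $x$ in total variation, and $\psi'\ge c$ on $[-1,1]$. Therefore
$$\varrho^{d+1}\le\operatorname{Dob}(P^{d+1})\le C\sup_{x\le x'}\mathbb E(X'_d-X_d)\le C\operatorname{osc}(P^d\psi).$$
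The gap is thus at least $c\sum_d\varrho^dn_d(v)$.

Inequality (18) concerns only the genealogy, so it applies with $\varrho$ in place of $\rho$ and the corresponding maximizer $\eta$. For a large fixed $v$, the gap is at least $cn^{\gamma(\varrho)}$ on $\Omega_v$, which has positive probability. The likelihood ratio of the first $v$ records under the two hypotheses is bounded above and below. So the two conditional probabilities of giving $v$ the wrong coupon sum to at least $c$, and Lemma 7.1 completes the proof. ∎
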